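# DOMINATING MIXED SMOOTHNESS ON NON-RECTANGULAR DOMAINS: A SHARP BOUNDARY THRESHOLD FOR THE ONE-DIMENSIONAL RATE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Bounds on mixed derivatives allow a function on a $d$-dimensional cube to be estimated at nearly the one-dimensional rate. We ask whether this remains true on other regions, when the derivatives are controlled only where the function is observed. We consider $L_2$-Sobolev classes of integer mixed order on bounded domains with $C^s$ boundary, $s\ge1$, under Gaussian white noise and squared $L_2$ loss. The answer changes at $s=d-1$. For $s>d-1$, the minimax risk is asymptotically that of a cube of the same volume, including the constant. For $1\le s\le d-1$, the rate on the worst domain is, up to logarithms, that of dimension $(d-1)/s$. Convexity is not needed, and the upper bounds allow Lipschitz edges and corners. We also determine, up to logarithms, the minimax rate for bounded regression functions whose mixed derivatives are square integrable against an unknown, compactly supported $C^s$ design density that may vanish.

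*Key words and phrases:* Curse of dimensionality, dominating mixed derivatives, minimax risk, non-rectangular domains, Pinsker's constant, semialgebraic sets, tensor product wavelets, Weyl asymptotics.

## 1. Introduction

Under isotropic smoothness of order $r$ in dimension $d$, the minimax risk at noise level $\epsilon$ is of order $\epsilon^{4r/(2r+d)}$. Neumann (2000) looked for large nonparametric classes that escape this dependence on $d$. He showed that square integrable derivatives of order up to $r$ in all variables simultaneously give, on the unit cube, the rate

$$\left(\epsilon^2[\log(1/\epsilon)]^{d-1}\right)^{2r/(2r+1)}.\tag{1.1}$$

These classes contain additive and multiplicative models without imposing either structure. They have since been studied for smoothing splines (Lin (2000)), wavelet selection (Akakpo (2017)) and neural networks (Suzuki (2019), Yang and Fan (2026)). Dũng, Temlyakov and Ullrich (2018) survey the approximation theory. Exact asymptotic constants for the torus and the cube are due to Kühn, Sickel and Ullrich (2015) and Krieg (2018).

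All of this work concerns product domains, whereas covariates often fill a region of another shape. Smoothness is then naturally measured inside that region, as in Ramsay (2002) and Wood, Bravington and Hedley (2008). For isotropic classes on Lipschitz domains the distinction has no effect on rates, because functions can be extended to a cube. For mixed smoothness, extension already fails on the three-dimensional ball (Remark 1). It is therefore not clear how much of (1.1) is owed to the smoothness assumption and how much to the cube.

In Section 2 we answer this question for domains with $C^s$ boundary. The worst-case effective dimension is

$$D=\max\{1,(d-1)/s\}.\tag{1.2}$$

Thus the one-dimensional rate holds, up to logarithms, on every such domain if and only if $s\ge d-1$. The threshold does not depend on $r$. Above it we obtain (1.1) with the exact constant, which depends on the domain only through its volume. Below it the boundary alone can make the problem $(d-1)/s$-dimensional. In Section 3 we apply the same tools to regression with an unknown design density that has no positive lower bound.

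Mixed smoothness spaces on domains are commonly defined by restriction from $\mathbb R^d$, as in Vybíral (2006), so that extension is assumed. Kudryavtsev (2026) treats intrinsically defined classes on domains of a special kind. Vybíral and Sickel (2007) describe the unusual traces on oblique planes. We know of no earlier determination of rates for the intrinsic classes on general smooth domains. The closest analogue is the work of Netrusov and Safarov (2005), who found how much boundary regularity Weyl's law requires for the Laplacian with natural boundary conditions. Our lower bound uses small protrusions, as is traditional in that subject.

Three ideas in the upper bound have precedents. Replacing smooth functions by Taylor polynomials and applying semialgebraic geometry is the method of Yomdin (1983). Removing mixed derivatives from the highest downwards resembles the accumulated local effects decomposition of Apley and Zhu (2020). Telescoping a log-determinant is familiar from Lai and Wei (1982). The new steps are a piecewise extension that serves a whole family of domains at once, and its use to show that a thin boundary layer contributes only in proportion to its thickness.

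Section 4 discusses the scope of the results. Proofs are in Section 5, and a geometric lemma is in the Appendix.

## 2. Minimax Estimation on Non-Rectangular Domains

Fix integers $d\ge2$ and $r\ge1$. We write $\|\cdot\|_A$ and $\operatorname{dist}_A$ for norm and distance in $L_2(A)$, and $|A|$ for Lebesgue measure. For open $A\subset\mathbb R^d$, let $H(A)$ be the space of functions with

$$\|f\|_{r,A}^2=\sum_{\alpha\in\{0,\ldots,r\}^d}\|\partial^\alpha f\|_A^2<\infty,$$

where derivatives are taken in the weak sense in $A$. On the cube this norm is equivalent to that of Neumann (2000, (3.1)). On a known domain $\Omega$ we observe

$$dY(x)=f(x)\,dx+\epsilon\,dW(x),\qquad x\in\Omega,$$

and for fixed $K>0$ we study, as $\epsilon\to0$,

$$R_\epsilon(\Omega)=\inf_{\widehat f}\ \sup_{\|f\|_{r,\Omega}\le K}E\|\widehat f-f\|_\Omega^2 .$$

For real $s\ge1$, $C^s$ has its usual meaning, with a Hölder condition on the highest derivatives if $s$ is not an integer. Our assumption is the following.

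**(A$_s$)** $\Omega$ is a bounded domain. Near each boundary point, in suitably rotated and shifted coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$, it is given by $z<\phi(y)$, where $\phi=\max_i\min_j\phi_{ij}$ for finitely many $C^s$ functions $\phi_{ij}$.

This covers every bounded domain with $C^s$ boundary and also allows edges and corners. The letters $c,C$ denote positive constants that may change from one occurrence to the next.

Under (A$_s$) the domain is Lipschitz, so $H(\Omega)$ is compactly embedded in $L_2(\Omega)$. Hence there are an orthonormal basis $(e_k)$ of $L_2(\Omega)$ and numbers $1\le\lambda_1\le\lambda_2\le\cdots\to\infty$ with $\|f\|_{r,\Omega}^2=\sum_k\lambda_k^{2r}\langle f,e_k\rangle^2$. Put $N_\Omega(\lambda)=\#\{k:\lambda_k\le\lambda\}$. For every $\lambda\geq1$,

$$c\min\{\epsilon^2N_\Omega(\lambda),K^2\lambda^{-2r}\}\le R_\epsilon(\Omega)\le\epsilon^2N_\Omega(\lambda)+K^2\lambda^{-2r}.\tag{2.1}$$

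The upper bound comes from projecting onto the first $N_\Omega(\lambda)$ basis functions. The lower bound is the usual hypercube bound, since the class contains a Euclidean ball of dimension $N_\Omega(\lambda)$ and radius $K\lambda^{-r}$.

### 2.1. A lower bound caused by the boundary

Suppose that many small protrusions rise from a flat part of the boundary orthogonal to the $x_d$-axis. A function may depend only on $x_d$ in each of them and yet differ from one to the next. Mixed derivatives do not penalize these differences. A $C^s$ boundary has room for nearly $h^{-(d-1)/s}$ protrusions of height $h$.

**Theorem 2.1.** *Let $1\le s<d-1$ and $D=(d-1)/s$. There is a bounded domain $\Omega$ with $C^s$ boundary such that, for all small $\epsilon$,*

$$R_\epsilon(\Omega)\ge c\,\epsilon^{4r/(2r+D)}[\log(1/\epsilon)]^{-D-2}.$$

**Remark 1.** Even very regular domains cannot be reduced to a cube by extension. On the unit ball with $d\ge3$, take $f(x)=g(1-x_1)$ with $g^{(r-1)}(t)=\log\log(8/t)$. The section at $1-x_1=t$ has measure $O(t)$, and $\int_0^2t\,g^{(r)}(t)^2dt<\infty$. Hence $f\in H(\Omega)$. But $\partial_1^{r-1}f$ is unbounded, which is impossible for a member of $H(A)$ when $A$ is a box.

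### 2.2. Upper bounds and the exact asymptotic risk

We first give a substitute for extension. A set is *semialgebraic of complexity at most $M$* if it is a Boolean combination of at most $M$ polynomial inequalities of degree at most $M$. The coefficients are arbitrary. The complexity of a function is that of its graph. Let $\mathbb B_\delta$ be the closed Euclidean ball of radius $\delta$ about the origin.

**Lemma 2.1.** *Let $P\subset\mathbb R^d$ be open with diameter at most one, and let $F$ be continuous on $P$. Suppose both are semialgebraic of complexity at most $M$, and put $P^t=\{x\in P:F(x)<t\}$. Let $0<\delta\le1/4$ and $L=\log_2(1/\delta)$, and let $Z$ be measurable with $Z+\mathbb B_\delta\subset P$. There are linear spaces $W_0\subset W_1\subset\cdots\subset L_2(Z)$ with*

$$\dim W_J\le CL^C(1+2^J\operatorname{diam}Z)(J+1)^{d-1}$$

*and the following property. For every real $t$ there is a linear map $E_t:H(P^t+\mathbb B_\delta)\to L_2(Z)$ such that $E_tf=f$ on $\{x\in Z:x+\mathbb B_\delta\subset P^t\}$ and*

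$$\operatorname{dist}_Z(E_tf,W_J)\le CL^C\,2^{-rJ}\|f\|_{r,P^t+\mathbb B_\delta}\qquad\text{for all }J\ge0 .$$

*The constant $C$ depends only on $d,r,M$.*

This lemma alone does not give (1.2). Resolving a $C^s$ boundary to accuracy $1/\lambda$ takes $\lambda^{(d-1)/s}$ polynomial patches of width $\rho=\lambda^{-1/s}$. Spending about $\rho\lambda$ parameters on each gives the exponent $1+(d-2)/s$.

The improvement comes from the fact that the spaces $W_J$ do not depend on $t$. As $P^t$ grows, their dimension is shared among many thin layers, so some layer uses little of it. If the layers are translates of each other, the resulting bound holds for all of them. In the next lemma, $(y,z)$ are any rotated coordinates, and $aQ$ is the cube concentric with $Q$ and $a$ times as wide.

**Lemma 2.2.** *Let $Q\subset\mathbb R^{d-1}$ be an open cube of side $\rho$. Let $p$ be a semialgebraic function on $3Q$ whose complexity and Lipschitz constant are at most $M$, where $M\ge1$. Put*

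$$\Sigma=\{y\in Q,\ 0<z-p(y)<h\},\qquad\Sigma^*=\{y\in3Q,\ -2\rho<z-p(y)<2h\}.$$

*There are $\rho_0>0$ and $C$, depending only on $d,r,M$, such that the following holds for $0<h\le\rho\le\rho_0$, $\lambda\ge1/h$ and $L=\lceil\log_2(1/h)\rceil$. On a subspace of $H(\Sigma^*)$ of codimension at most $CL^Ch\lambda(\log\lambda)^{d-1}$,*

$$\|f\|_\Sigma^2\le L^{-2}\left(\|f\|_{\Sigma^*}^2+\lambda^{-2r}\|f\|_{r,\Sigma^*}^2\right).$$

The cost of a patch is now proportional to its thickness $h$ rather than its width $\rho$. A layer of thickness $h$ along the boundary needs about $h^{-(d-1)/s}$ patches. The total cost is therefore summable over dyadic $h$ when $s>d-1$. This leads to our main result.

**Theorem 2.2.** *Assume* (A$_s$) *with $s>d-1$, and put $\gamma_d=1/(\pi^d(d-1)!)$. Then*

$$N_\Omega(\lambda)\sim\gamma_d|\Omega|\,\lambda(\log\lambda)^{d-1}\qquad(\lambda\to\infty)\tag{2.2}$$

*and, as $\epsilon\to0$,*

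$$R_\epsilon(\Omega)\sim\left[(2r+1)K^2\right]^{\frac1{2r+1}}\left[\frac{r\,\gamma_d|\Omega|}{r+1}\ \epsilon^2\left(\frac{2\log(1/\epsilon)}{2r+1}\right)^{d-1}\right]^{\frac{2r}{2r+1}}.$$

*This risk is attained by Pinsker's linear filter in the basis $(e_k)$.*

For rougher boundaries the same argument shows that Theorem 2.1 is sharp up to logarithms.

**Theorem 2.3.** *Assume* (A$_s$) *with $1\le s\le d-1$, and let $D=(d-1)/s$. For large $\lambda$ and small $\epsilon$,*

$$N_\Omega(\lambda)\le C\lambda^D(\log\lambda)^C,\qquad R_\epsilon(\Omega)\le C\epsilon^{4r/(2r+D)}[\log(1/\epsilon)]^C .$$

**Remark 2.** The number $d-1$ is also the smoothness required in Sard's theorem for a real function on the $(d-1)$-dimensional manifold $\partial\Omega$. The protrusions in Theorem 2.1 are local maxima of such a function, namely the coordinate $x_d$.

## 3. Regression with a Design Density That May Vanish

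The region occupied by the covariates may be unknown and may have no sharp edge. It is then natural to weight both the loss and the derivatives by the design density. Suppose we observe $n$ independent copies of $(X,Y)$, where $Y=f(X)+\xi$, the covariate $X$ has density $w$, and $\xi\sim N(0,1)$ is independent of $X$.

Let $\mathcal G_s(M,K)$ consist of all pairs $(w,f)$ such that $w$ is a probability density vanishing outside $[0,1]^d$, and

$$\|w\|_{C^s(\mathbb R^d)}\le M,\qquad|f|\le K,\qquad\sum_{\alpha\in\{0,\ldots,r\}^d}\int_{\{w>0\}}|\partial^\alpha f|^2w\le K^2 .$$

Derivatives are taken in the open set $\{w>0\}$, about whose shape nothing is assumed. Estimators may depend on $r,s,M,K$, but not on $w$.

**Theorem 3.1.** *Let $s\ge1$ and $K>0$, let $M$ be sufficiently large in terms of $d$ and $s$, and put*

$$D^*=\max\left\{1+\frac{2r(d-1)}s,\ \frac{2rd}s\right\}.$$

*Then, for large $n$,*

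$$c\,n^{-\frac{2r}{2r+D^*}}\le\inf_{\widehat f}\sup_{(w,f)\in\mathcal G_s(M,K)}E\int(\widehat f-f)^2w\le C\,n^{-\frac{2r}{2r+D^*}}(\log n)^C .$$

Since $D^*\to1$ as $s\to\infty$, an infinitely differentiable design density permits the rate $n^{-2r/(2r+1)+\eta}$ for every $\eta>0$. This holds whatever the dependence between the covariates and wherever the density vanishes.

## 4. Discussion

### 4.1. Random design and adaptation

The upper rates of Section 2 transfer to regression on a known domain, with $\epsilon^2=1/n$, if the regression function and the design density are uniformly bounded. Theorem 1 of Mourtada, Vaškevičius and Zhivotovskiy (2021) states that, if $E(Y^2\mid X)\le m^2$, the least squares estimator in a linear space $V$, truncated to $[-m,m]$, satisfies

$$E\int(\widehat f-f)^2w\le\inf_{v\in V}\int(v-f)^2w+\frac{8m^2\dim V}{n+1}.\tag{4.1}$$

It suffices to take $V=\operatorname{span}\{e_k:\lambda_k\le\lambda\}$. In the white noise model, penalized selection among these spaces (Birgé and Massart (2001)) attains the same upper rates when $K$ is unknown and $r$ ranges over a finite set.

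### 4.2. What remains open

We have not determined the powers of the logarithm in Theorems 2.3 and 3.1. In particular, we do not know whether (2.2) always holds at $s=d-1$. The results are asymptotic for fixed $d$, and the constants in the semialgebraic constructions grow quickly with $d$ and $r$. Constraints in $L_p$ with $p<2$, which call for nonlinear estimators on the cube, are not covered.

## 5. Proofs

**Proof of Theorem 2.1.** Write $x=(y,x_d)$. Let $\Omega_0\subset\{x_d<0\}$ be a bounded $C^\infty$ domain that coincides with this half-space near $[0,1]^{d-1}\times\{0\}$. For $k=2,3,\ldots$ choose successively $n_k=\lfloor2^{k(d-1)}/k^2\rfloor$ open dyadic cubes of side $2^{-k}$ in $(0,1)^{d-1}$, all disjoint. This is possible because $\sum_{k\ge2}k^{-2}<1$.

Fix a nonzero $\chi\in C_c^\infty((0,1)^{d-1})$ with $0\le\chi\le1$, and let $\chi_Q$ be its copy rescaled to $Q$. Put $h_k=2^{-ks}/k$. Let $\phi=h_k\chi_Q$ on each chosen cube $Q$ of side $2^{-k}$, and $\phi=0$ elsewhere. The bumps have disjoint supports and $C^s$ norms $O(1/k)$, so $\phi\in C^s$. Hence $\Omega=\Omega_0\cup\{0\le x_d<\phi(y)\}$ has a $C^s$ boundary.

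For a chosen cube of side $2^{-k}$, let $f_Q(x)=x_d^r\,1\{y\in Q,\ x_d>0\}$. Every point of $\Omega$ has a neighborhood on which $f_Q$ equals either $0$ or $(x_d)_+^r$. Therefore $f_Q\in H(\Omega)$, with

$$\|f_Q\|_\Omega^2\ge c|Q|h_k^{2r+1},\qquad\|f_Q\|_{r,\Omega}^2\le C|Q|h_k .$$

The supports are disjoint, so the min-max principle gives $N_\Omega(C/h_k)\ge n_k$. It follows that $N_\Omega(\lambda)\ge c\lambda^D(\log\lambda)^{-D-2}$ for large $\lambda$. Now use (2.1) with $\lambda=\epsilon^{-2/(2r+D)}$. ∎

**Proof of Lemma 2.1.** After a translation, $P\subset(0,1)^d$.

*Step 1: wavelet spaces on the cube.* Let $V_0\subset V_1\subset\cdots$ be the multiresolution spaces of Cohen, Daubechies and Vial (1993) on $(0,1)$, numbered from the coarsest level. Choose them so that $V_0$ contains all polynomials of degree at most $r$. For $S\subset\{1,\ldots,d\}$, let $\mathcal V_J^S$ be the sum of the spaces $\bigotimes_{i\in S}V_{j_i}$ with $\sum j_i=J$. Put $\mathcal V_J^\emptyset=\mathbb R$, and omit $S$ when it is the full set. Lemma 3.2 of Neumann (2000) gives

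$$\operatorname{dist}_{(0,1)^S}(U,\mathcal V_J^S)\le C2^{-rJ}\|U\|_{r,(0,1)^S}.\tag{5.1}$$

On an interval of length $\rho\le1$, the space $V_j$ has dimension at most $C(1+\rho2^j)$. So the restriction of $\mathcal V_J$ to a set of diameter at most $\rho$ has dimension at most

$$C\sum_{j_1+\cdots+j_d=J}\ \prod_i(1+\rho2^{j_i})\le C(1+\rho2^J)(J+1)^{d-1}.\tag{5.2}$$

*Step 2: extension outside a small set.* List $\{0,\ldots,r\}^d$ as $\alpha^1,\ldots,\alpha^m$ in order of nonincreasing total degree, and put $S_n=\{i:\alpha_i^n=r\}$. Fix an integer $q\ge2$. Apply Lemma A.1 to $P$ with $S_1$, then to each resulting piece with $S_2$, and so on, always using the restriction of $F$.

After $m=(r+1)^d$ rounds we have at most $Cq^C$ disjoint open pieces $P_\nu$ of complexity at most $C$. They cover $P$ except for a set of measure at most $Cq^C2^{-q}$, and they do not depend on $t$.

Fix $t$ and a final piece, with its chain of ancestors $P=A_0\supset A_1\supset\cdots\supset A_m=P_\nu$. Write $A_n^t=A_n\cap P^t$. Given $f\in H(P^t)$, put $u_0=f$. We construct $u_n\in H(A_n^t)$, linear in $f$, such that

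$$\|u_n\|_{r,A_n^t}\le C\|f\|_{r,P^t},\qquad\partial^{\alpha^j}u_n=0\quad(j\le n).\tag{5.3}$$

Suppose $u_{n-1}$ is given, and write $\alpha=\alpha^n$, $S=S_n$ and $g=\partial^\alpha u_{n-1}$. For $i\notin S$, raising $\alpha_i$ by one gives an earlier multi-index in the list. Thus $\partial_ig=0$ on $A_{n-1}^t$. Let $\omega$ be the number that Lemma A.1 attaches to $A_n$. That lemma provides $G\in L_2((0,1)^S)$ with

$$g(x)=G(x_S)\ \text{ on }A_n^t,\qquad\omega\|G\|_{(0,1)^S}^2\le\|g\|_{A_{n-1}^t}^2 .$$

Let $U$ be obtained by integrating $G$ from zero $r$ times in each variable of $S$. Then $\|U\|_{r,(0,1)^S}\le C\|G\|_{(0,1)^S}$. Define

$$v_n(x)=U(x_S)\prod_{i\notin S}\frac{x_i^{\alpha_i}}{\alpha_i!},\qquad u_n=u_{n-1}-v_n\quad\text{on }A_n^t .$$

We have $\partial^\alpha v_n=g$ on $A_n^t$. Every earlier multi-index exceeds $\alpha$ in some coordinate, necessarily outside $S$, so the corresponding derivative of $v_n$ vanishes.

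The sections of $A_n$ with $x_S$ fixed have measure at most $\omega$. Also, multiplying a member of $\mathcal V_J^S$ by the monomial above gives a member of $\mathcal V_J$. With (5.1) we obtain

$$\|v_n\|_{r,A_n}+2^{rJ}\operatorname{dist}_{A_n}(v_n,\mathcal V_J)\le C\sqrt\omega\,\|G\|_{(0,1)^S}\le C\|f\|_{r,P^t}.$$

This proves (5.3). Since $\alpha^m=0$, we have $u_m=0$. Thus $E_{\nu,t}f=\sum_nv_n$ is linear in $f$, equals $f$ on $P_\nu\cap P^t$, and satisfies

$$\operatorname{dist}_{P_\nu}(E_{\nu,t}f,\mathcal V_J)\le C2^{-rJ}\|f\|_{r,P^t}.\tag{5.4}$$

This bound holds on the whole of $P_\nu$, including the part outside $P^t$.

*Step 3: removal of the small set.* Choose $q\le CL$ so that the uncovered part of $P$ has measure at most $|\mathbb B_\delta|/2$. For each $x\in Z$, the set

$$T_x=\{\zeta\in\mathbb B_\delta:x+\zeta\in\textstyle\bigcup_\nu P_\nu\}$$

then fills at least half of $\mathbb B_\delta$.

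For any $k$ points $\zeta$, membership in $T_x$ is determined by the signs of at most $Ckq^C$ polynomials in $x$ of bounded degree. There are at most $(Ckq^C)^d$ such sign patterns (Basu, Pollack and Roy (2006, Chapter 7)). So the family $(T_x)$ has Vapnik-Chervonenkis dimension at most $Cq$. By the net theorem of Haussler and Welzl (1987), a family of dimension $v$ whose members have probability at least $1/2$ can be pierced by $C(v+1)$ points. Hence some set of at most $Cq$ shifts meets every $T_x$.

We can therefore partition $Z$ into at most $CL^C$ measurable sets $Z_\mu$, each contained in some $P_\nu-\zeta$. Let $W_J$ consist of the functions that agree on each $Z_\mu$ with a member of $\mathcal V_J(\cdot+\zeta)$. On $Z_\mu$ define

$$E_tf(x)=\big[E_{\nu,t}f(\cdot-\zeta)\big](x+\zeta).$$

This equals $f(x)$ when $x+\zeta\in P^t$. The two asserted bounds follow from (5.2) and (5.4). ∎

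**Proof of Lemma 2.2.** Put $F=z-p(y)$, $\delta=h/(2M+2)$ and

$$P=\{y\in2Q,\ -h/2<F<3\rho\},\qquad Z=\{y\in Q,\ 0<F<2\rho\},\qquad Z^t=Z\cap\{F<t\}.$$

A shift in $\mathbb B_\delta$ changes $y$ by at most $\rho/4$ and $F$ by at most $h/2$. Thus $Z+\mathbb B_\delta\subset P$, and Lemma 2.1 applies if $\rho_0$ is small. Let $A=CL^C\ge1$ bound the factor in its approximation inequality.

Let $J$ be the smallest integer with $A2^{-rJ}\le\lambda^{-r}/(2L)$. Then $J\ge L$, $2^J\le CL^C\lambda$ and $J\le C\log\lambda$. Since $\rho\lambda\ge h\lambda\ge1$,

$$n:=\dim W_J\le CL^C\rho\lambda(\log\lambda)^{d-1},\qquad\dim W_{J-L}\le CL^Ch\lambda(\log\lambda)^{d-1}.\tag{5.5}$$

*Choice of a level.* Put $\tau=2^{-2rL}$, and consider on $W_J$ the quadratic forms

$$\Phi_t(v)=\|v\|_{Z^t}^2+\tau\|v\|_Z^2 .$$

They increase with $t$, and their eigenvalues relative to $\|\cdot\|_Z^2$ lie in $[\tau,2]$. The total increase of $\log\det\Phi_t$ is therefore at most $CnL$. There are at least $\rho/h$ multiples of $h$ in $[0,\rho]$, so one of them, say $t$, satisfies

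$$\log\det\Phi_{t+h}-\log\det\Phi_t\le CnLh/\rho .$$

All eigenvalues of $\Phi_{t+h}$ relative to $\Phi_t$ are at least one. With $\kappa=1/(4L^2)$, at most $CnL^3h/\rho$ of them exceed $1+\kappa$. Hence there is a subspace $W'\subset W_J$ of at most this codimension on which

$$\|v\|_{Z^{t+h}\setminus Z^t}^2\le\kappa\,\Phi_t(v).\tag{5.6}$$

*Translation to that level.* The assertion is invariant under translation, so we may shift $\Sigma$ and $\Sigma^*$ by $t$ in the $z$-direction. After this shift,

$$\Sigma\subset Z^{t+h}\setminus Z^t,\qquad Z^{t+h}+\mathbb B_\delta\subset P^{t+3h/2},\qquad P^{t+3h/2}+\mathbb B_\delta\subset\Sigma^*.$$

For $f\in H(\Sigma^*)$ put $\widetilde f=E_{t+3h/2}f$, which equals $f$ on $Z^{t+h}$. Let $v$ be the orthogonal projection of $\widetilde f$ onto $W_J$ in $L_2(Z)$. Impose the linear conditions $v\in W'$ and $v\perp W_{J-L}$. By (5.5) their number is at most $CL^Ch\lambda(\log\lambda)^{d-1}$.

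Write $\eta=\lambda^{-r}\|f\|_{r,\Sigma^*}/(2L)$. Then $\|\widetilde f-v\|_Z\le\eta$. Since $\widetilde f\perp W_{J-L}$, we also have

$$\|v\|_Z\le\|\widetilde f\|_Z=\operatorname{dist}_Z(\widetilde f,W_{J-L})\le2^{rL}\eta .$$

It follows that $\Phi_t(v)\le2\|f\|_{Z^t}^2+3\eta^2$. By (5.6),

$$\|f\|_\Sigma^2\le2\eta^2+2\kappa\Phi_t(v)\le L^{-2}\|f\|_{\Sigma^*}^2+4\eta^2,$$

which is the assertion. ∎

**Proof of Theorems 2.2 and 2.3.**

*Step 1: cubes.* On an interval $I$, the $k$th eigenvalue of the form $\sum_{j\le r}\|u^{(j)}\|_I^2$ is asymptotic to $(\pi k/|I|)^{2r}$. This is explicit for periodic functions. It carries over to $H^r(I)$ and $H_0^r(I)$, which differ from the periodic space by finitely many dimensions.

On a cube the eigenvalues are $d$-fold products of these. Krieg (2018, Theorem 2) shows that if $\sigma_k\sim a/k$ is nonincreasing, the decreasing rearrangement of its $d$-fold products is asymptotic to $a^d(\log k)^{d-1}/((d-1)!\,k)$. For an axis-parallel cube $T$ this gives

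$$N_T(\lambda)\sim\gamma_d|T|\,\lambda(\log\lambda)^{d-1}.\tag{5.7}$$

The same holds for the tensor product of the spaces $H_0^r$, whose members can be extended by zero. Packing $\Omega$ with finitely many disjoint cubes of nearly full total volume proves the lower bound in (2.2).

*Step 2: one boundary layer.* Cover $\partial\Omega$ by finitely many open cylinders $\{y\in Q_0,\ |z|<a\}$, each in its own coordinates. We can arrange that $\Omega$ is given by $z<\phi(y)$ in $3Q_0\times(-a,a)$, that $|\phi|<a/2$ on $3Q_0$, and that the $\phi_{ij}$ have finite $C^s$ norms there. In one such cylinder, consider for large $k$ the layer

$$\Lambda_k=\{y\in Q_0,\ 2^{-k}\le\phi(y)-z<2^{1-k}\}.$$

Divide $Q_0$ into equal cubes $Q$ of side $\rho\asymp2^{-k/s}$. Replace each $\phi_{ij}$ by its Taylor polynomial of degree $\lfloor s\rfloor$ at the center of $Q$, and let $p_Q$ be the corresponding maximum of minima. Its complexity and Lipschitz constant on $3Q$ are bounded uniformly in $Q$ and $k$. Taking the constant in $\rho$ small ensures that $|\phi-p_Q|\le2^{-k-3}$ on $3Q$.

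Put $h=\min\{\rho,2^{-k-3}\}$. Since $s\ge1$, we have $h\asymp2^{-k}$. Up to a null set, the part of $\Lambda_k$ over $Q$ is covered by those sets

$$\Sigma=\{y\in Q,\ ih<z-p_Q(y)<(i+1)h\},\qquad i\in\mathbb Z,$$

that meet it. Their number is bounded, and each has $ih<-7\cdot2^{-k-3}$. On the associated set $\Sigma^*$ we therefore have $\phi-C\rho<z<\phi$. So $\Sigma^*\subset\Omega$ for large $k$. For fixed $k$ these sets have bounded overlap.

Let $k_1$ be the largest integer with $2^{k_1}\le c\lambda$, where $c$ is so small that $h\lambda\ge1$ for $k\le k_1$. Apply Lemma 2.2, with $L\asymp k$, to the $O(2^{k(d-1)/s})$ sets $\Sigma$. For all sufficiently large $k\le k_1$ we obtain

$$\|f\|_{\Lambda_k}^2\le Ck^{-2}\left(\|f\|_\Omega^2+\lambda^{-2r}\|f\|_{r,\Omega}^2\right)\tag{5.8}$$

on a subspace of $H(\Omega)$ of codimension at most $Ck^C2^{k((d-1)/s-1)}\lambda(\log\lambda)^{d-1}$.

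*Step 3: all boundary layers.* Every $u\in H^r(0,2)$ satisfies

$$\|u\|_{(0,1)}^2\le C\|u\|_{(1,2)}^2+C\|u^{(r)}\|_{(0,2)}^2,$$

by Taylor's formula and the equivalence of norms on polynomials. Rescale this inequality and apply it along lines in the $z$-direction. Since $\partial_z^rf$ is a combination of derivatives of total order $r$,

$$\|f\|_{\{y\in Q_0,\ 0<\phi-z<2^{-k_1}\}}^2\le C\|f\|_{\Lambda_{k_1}}^2+C\lambda^{-2r}\|f\|_{r,\Omega}^2.\tag{5.9}$$

For large $k_0$, let $\Gamma$ be the union over all cylinders of the sets $\{y\in Q_0,\ 0<\phi-z<2^{1-k_0}\}$. Summing (5.8) and (5.9) gives, for large $\lambda$,

$$\|f\|_\Gamma^2\le C_1k_0^{-1}\|f\|_\Omega^2+C_1\lambda^{-2r}\|f\|_{r,\Omega}^2\tag{5.10}$$

on a subspace of codimension at most

$$m(\lambda)=C_1\lambda(\log\lambda)^{d-1}\sum_{k=k_0}^{k_1}k^C2^{k((d-1)/s-1)} .$$

The constants do not depend on $k_0$ or $\lambda$.

*Step 4: counting.* Fix $0<\theta<1/2$. Choose $b\ge1$ with $C_1b^{-2r}\le\theta$, and then a large $k_0\ge C_1/\theta$. The set $\Omega\setminus\Gamma$ is compact. Cover it, up to a null set, by finitely many disjoint axis-parallel open cubes $T\subset\Omega$. On each of them, $N_T(\lambda)$ linear conditions ensure that $\|f\|_T^2\le\lambda^{-2r}\|f\|_{r,T}^2$. Adding (5.10), with $b\lambda$ in place of $\lambda$, yields

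$$(1-\theta)\|f\|_\Omega^2\le(1+\theta)\lambda^{-2r}\|f\|_{r,\Omega}^2 .$$

Since $(1-\theta)/(1+\theta)>(1-2\theta)^{2r}$, the min-max principle and (5.7) give

$$N_\Omega((1-2\theta)\lambda)\le(\gamma_d|\Omega|+o(1))\,\lambda(\log\lambda)^{d-1}+m(b\lambda).$$

If $s\le d-1$, then $m(b\lambda)\le C\lambda^D(\log\lambda)^C$. Theorem 2.3 follows from (2.1) with $\lambda=\epsilon^{-2/(2r+D)}$.

If $s>d-1$, the series in $m$ converges. We can then take $k_0$ so large that $m(b\lambda)\le\theta\lambda(\log\lambda)^{d-1}$ for large $\lambda$. Letting $\lambda\to\infty$ and then $\theta\to0$ proves (2.2).

*Step 5: the exact risk.* Define $\mu$ by $\epsilon^2\sum_k\lambda_k^r(\mu^r-\lambda_k^r)_+=K^2$. The theorem of Pinsker (1980) for ellipsoids in white noise states that the filter with weights $(1-(\lambda_k/\mu)^r)_+$ is asymptotically minimax, and that

$$R_\epsilon(\Omega)\sim\epsilon^2\sum_k\big(1-(\lambda_k/\mu)^r\big)_+ .$$

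By (2.2), $N_\Omega(u\mu)/N_\Omega(\mu)\to u$ for $0<u\le1$. Hence

$$K^2\sim\frac{r\,\epsilon^2\mu^{2r}N_\Omega(\mu)}{(r+1)(2r+1)},\qquad R_\epsilon(\Omega)\sim\frac r{r+1}\,\epsilon^2N_\Omega(\mu).$$

The first relation gives $\log\mu\sim2\log(1/\epsilon)/(2r+1)$. Inserting (2.2) and eliminating $\mu$ completes the proof. ∎

**Proof of Theorem 3.1.** Put $\lambda=n^{1/(2r+D^*)}$ and $u=\lambda^{-2r}$. We use cubes of side $\rho\asymp u^{1/s}$, for which

$$\rho^{-d}(1+\rho\lambda)\asymp\lambda^{D^*}=nu.\tag{5.11}$$

*Upper bound.* Partition $[0,1]^d$ into such cubes $Q$. If the constant in $\rho$ is small, there are polynomials $p_Q$ of degree at most $s$ with $|w-p_Q|\le u/8$ on $3Q$. Taking Taylor polynomials with rounded coefficients, we need at most $\exp(C\rho^{-d}\log n)$ families $(p_Q)$ to serve all admissible $w$.

For each $Q$ and each of the $O(\log n)$ levels $u_l=2^lu\le2M$, $l\ge0$, let $Z=Q\cap\{u_l\le p_Q<2u_l\}$. Let $P$ be the open $2\delta$-neighborhood of $Z$, where $\delta=cu$. It is semialgebraic of bounded complexity. Since $w$ is Lipschitz, a small $c$ ensures that

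$$P+\mathbb B_\delta\subset3Q\cap\{w\ge u_l/2\},\qquad w\le3u_l\ \text{ on }Z .$$

Apply Lemma 2.1 with $F=0$, $t=1$ and $2^J\asymp\lambda$. It gives

$$\inf_{v\in W_J}\int_Z(f-v)^2w\le C(\log n)^Cu\sum_\alpha\int_{3Q\cap\{w>0\}}|\partial^\alpha f|^2w .$$

Outside all the sets $Z$ we have $w\le2u$, and there we approximate $f$ by zero. Summing over $Q$ and $l$, we obtain a linear space that depends only on $(p_Q)$. Its squared approximation error is at most $C(\log n)^Cu$. By (5.11), its dimension is at most $C(\log n)^Cnu$.

On half of the sample, compute the truncated least squares estimator in each of these spaces, with $m^2=K^2+1$. By (4.1), the estimator belonging to the true $w$ has risk at most $C(\log n)^Cu$. On the other half, aggregate the estimators by mirror averaging. For $N$ uniformly bounded candidates in Gaussian regression with bounded $f$, the risk of this aggregate exceeds that of the best candidate by at most $C(\log N)/n$ (Juditsky, Rigollet and Tsybakov (2008)). Here this excess is $O(u\log n)$.

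*Lower bound.* Take $\asymp\rho^{-d}$ disjoint cubes $Q$ of side $\rho$ in $[0,1]^d\cap\{x_1<1/2\}$. Let $\chi\in C_c^\infty((0,1)^d)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]^d$. Let $w$ be $c\rho^s\sum_Q\chi_Q$ plus a multiple of a fixed smooth density supported in the other half of the unit cube, the multiple being chosen to give total mass one. This density is admissible for large $M$.

If $\rho\lambda\le1$, attach to each $Q$ the function $\gamma1_Q$, where $\gamma>0$ is a small constant. Otherwise, divide the $x_1$-range of $\frac12Q$ into $\lceil\rho\lambda\rceil$ equal intervals. Attach to each interval the function $\gamma\psi(x_1)1_Q(x)$, where $\psi$ is a fixed smooth bump of height one rescaled to that interval.

Since $w$ vanishes near $\partial Q$, these functions are smooth on $\{w>0\}$ and locally depend on $x_1$ alone. Their supports are disjoint. Any sum $f$ of them satisfies $|f|\le\gamma$ and

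$$\sum_\alpha\int|\partial^\alpha f|^2w\le C\gamma^2\lambda^{2r}\rho^s\le C\gamma^2,$$

so it is admissible for small $\gamma$. By (5.11) there are $\asymp nu$ functions, each with squared $L_2(w)$ norm $\asymp\gamma^2/n$. Adding or removing one of them gives a Kullback-Leibler divergence of at most $C\gamma^2$ between the laws of the sample. Assouad's lemma (Tsybakov (2009, Section 2.7)) yields the lower bound $cu$. ∎

## Appendix

We use two facts from real algebraic geometry (Basu, Pollack and Roy (2006, Chapters 5 and 11)). First, a set defined by a fixed first-order formula from semialgebraic sets of bounded complexity has bounded complexity. Second, by cylindrical decomposition, a semialgebraic subset of $(0,1)^k$ of bounded complexity is, up to a null set, a disjoint union of boundedly many *bands* contained in it. These are sets

$$\{(x',x_k):x'\in B,\ a(x')<x_k<b(x')\},$$

where $B$ is open, $a$ and $b$ are continuous, and all three have bounded complexity. We regard $(0,1)^0$ as a point of mass one.

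**Lemma A.1.** *Let $P\subset(0,1)^k$ be open and let $F$ be continuous on $P$, both semialgebraic of complexity at most $M$. Put $P^t=P\cap\{F<t\}$. Let $S\subset\{1,\ldots,k\}$, and let $q\ge2$ be an integer. There are at most $Cq^k$ disjoint open sets $P_\nu\subset P$ of complexity at most $C$, and numbers $\omega_\nu>0$, with the following properties.*

(i) *$|P\setminus\bigcup_\nu P_\nu|\le Cq^k2^{-q}$.*

(ii) *Every section of $P_\nu$ with $x_S$ fixed has $(k-\#S)$-dimensional measure at most $\omega_\nu$.*

(iii) *Let $t$ be real, and let $g\in L_2(P^t)$ satisfy $\partial_ig=0$ weakly for all $i\notin S$. Then there is $G_\nu\in L_2((0,1)^S)$, linear in $g$, such that*

$$g(x)=G_\nu(x_S)\ \text{ a.e. on }P_\nu\cap P^t,\qquad\omega_\nu\|G_\nu\|_{(0,1)^S}^2\le\|g\|_{P^t}^2 .$$

*Here $C$ depends only on $k$ and $M$, and the sets $P_\nu$ do not depend on $t$.*

**Proof.** We use induction on $k-\#S$. If $S$ is the full set, take the single piece $P$, with $\omega=1$ and $G=g1_{P^t}$.

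Otherwise we may assume $k\notin S$. A semialgebraic function of one variable is differentiable outside a finite set. So, up to a null set, $P$ is the union of the semialgebraic sets $\{\partial_kF\ge0\}$ and $\{\partial_kF<0\}$. Decompose each of them into bands. It suffices to treat one band $T$. After reflecting $x_k$ if necessary, $F$ is nondecreasing in $x_k$ on $T$.

For $l=1,\ldots,q$ define

$$B_l=\{x'\in B:b(x')-a(x')>2^{-l}\},\qquad F_l(x')=F(x',a(x')+2^{-l}),$$

$$T_l=\{x\in T:2^{-l}<x_k-a(x')<2^{1-l}\}.$$

The sets $T_l$ are open and disjoint, and they cover $T$ except for a set of measure at most $2^{-q}$.

Apply the induction hypothesis to $(B_l,F_l)$ and $S$, obtaining pieces $B_{l\nu}$ and numbers $\omega_{l\nu}$. Take as new pieces the sets $T_l\cap\{x'\in B_{l\nu}\}$, with the numbers $2^{-l}\omega_{l\nu}$. The bounds on their number and complexity are immediate, as is (i). Property (ii) holds because the $x_k$-sections of $T_l$ have length at most $2^{-l}$.

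For (iii), put $B_l^t=B_l\cap\{F_l<t\}$. If $x'\in B_l^t$, monotonicity shows that the $x_k$-section of $T\cap P^t$ is an interval containing $(a(x'),a(x')+2^{-l}]$. Since $\partial_kg=0$, for almost every such $x'$ the function $g$ is almost everywhere equal to a constant $\bar g(x')$ on this interval. Hence

$$2^{-l}\|\bar g\|_{B_l^t}^2\le\|g\|_{P^t}^2 .$$

Each point $(x',a(x')+2^{-l})$ with $x'\in B_l^t$ has a product neighborhood inside $T\cap P^t$. It follows that $\partial_i\bar g=0$ on $B_l^t$ for all $i\notin S$ with $i<k$. By monotonicity again, every $x\in T_l\cap P^t$ has $x'\in B_l^t$. Applying (iii) to $\bar g$ now gives the required function for each new piece, and every step is linear in $g$. ∎
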